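# Optimal Private Estimation with Shifted Public Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the number of private samples needed to learn an unbounded $d$-dimensional Gaussian under pure or concentrated differential privacy (DP), given $m\ge d+1$ public samples from a Gaussian within total variation distance $\gamma$ of it. When the public data is too scarce or too shifted to suffice alone, our upper and lower bounds match up to universal constants in all parameters.

Let $L=\log\frac1{1-\gamma}$. With $d+1$ public samples, the shift adds $\Theta(dL/\varepsilon)$ private samples under pure DP and $\Theta(\sqrt{dL}/\varepsilon)$ under concentrated DP. These costs are smaller, by factors of $d$ and $\sqrt d$, than the best that the range reduction of Bie, Kamath, and Singhal can give. We also obtain tight bounds for non-Gaussian public data, and a polynomial-time pure DP algorithm that is optimal up to logarithmic factors.

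## 1 Introduction

An unrestricted Gaussian cannot be learned under pure or concentrated DP from any finite sample. Bie, Kamath, and Singhal [BKS22] showed that $d+1$ public samples make the problem solvable, even if they come from a different Gaussian. Their algorithm converts the public data into bounds on the mean and the condition number, and then calls a private learner for bounded Gaussians.

This reduction discards information. A Gaussian that overlaps the public one can be badly distorted in a few directions, whereas a condition number bound allows that distortion in every direction. This leaves the following question.

> *How much private data is needed, given the quantity and the quality of the public data?*

### 1.1 Results

A learner receives $n$ private samples from a Gaussian $D$ and $m$ public samples from a Gaussian $\widetilde D$, where $\mathrm{d_{TV}}(D,\widetilde D)\le\gamma<1$. With probability at least $1-\beta$, it must output a distribution within total variation distance $\alpha$ of $D$. Let $n_{\rm pure}$ and $n_{\rm zCDP}$ be the least $n$ for which this is possible under $\varepsilon$-DP and $\frac{\varepsilon^2}2$-zCDP, respectively. Throughout, $\varepsilon\in(0,1]$, $\alpha,\beta\in(0,\frac12]$, and
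$$\ell=\log\frac1\beta,\qquad L=\log\frac1{1-\gamma},\qquad \Phi(x)=d^2\log\Big(2+\frac{d^2}{x}+L\Big)+dL .$$

**Theorem 1.1.** *For all $d\ge1$ and $m\ge d+1$,*
$$n_{\rm pure}=O\Big(\frac{d^2+\ell}{\alpha^2}+\frac{d^2+\ell}{\alpha\varepsilon}+\frac{\Phi(m)}{\varepsilon}\Big),\qquad 
n_{\rm zCDP}=O\Big(\frac{d^2+\ell}{\alpha^2}+\frac{d^2+\sqrt\ell}{\alpha\varepsilon}+\frac{\sqrt{dL}}{\varepsilon}\Big).$$
*There is a universal $c>0$ such that both bounds are tight up to universal constants whenever*
$$\alpha,\beta\le c\qquad\text{and}\qquad \alpha\le c\max\{\gamma,\,d/\sqrt m\}.\tag{1}$$

A condition like the second is needed. For constant $\beta$, the public data alone gives error $O(\gamma+d/\sqrt m)$.

For $m=d+1$, the pure DP bound is
$$\frac{d^2+\ell}{\alpha^2}+\frac{d^2+\ell}{\alpha\varepsilon}+\frac{d^2\log (2d)+dL}{\varepsilon},
\quad\text{compared with}\quad
\frac{d^2+\ell}{\alpha^2}+\frac{d^2(\log(d/\alpha)+\ell+L)}{\alpha\varepsilon}$$
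in [BKS22]. The table isolates the cost of the shift. Its first two rows omit logarithmic factors.

| | Pure DP | zCDP |
|---|---|---|
| Algorithms of [BKS22] | $d^2L/(\alpha\varepsilon)$ | $d^{1.5}\sqrt L/\varepsilon$ |
| Their reduction with an optimal bounded-range learner | $d^2L/\varepsilon$ | $d\sqrt L/\varepsilon$ |
| Theorem 1.1 (tight) | $dL/\varepsilon$ | $\sqrt{dL}/\varepsilon$ |

The second row is the packing barrier for condition number $e^{\Theta(L)}$.

With $d+1$ public samples, an overlap $1-\gamma$ as small as $e^{-d/\alpha}$ therefore costs only a constant factor under pure DP. Under zCDP the same holds down to $e^{-d^3/\alpha^2}$. The theorem also shows that one logarithm in [BKS22] is necessary. For $m=d+1$, $\gamma=0$ and small constant $\alpha,\beta$, we get $n_{\rm pure}=\Theta(d^2\log(2d)/\varepsilon)$, while $n_{\rm zCDP}=\Theta(d^2/\varepsilon)$.

Next, we drop the assumption that the public data is Gaussian.

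**Theorem 1.2.** *Allow $\widetilde D$ to be any distribution with $\mathrm{d_{TV}}(D,\widetilde D)\le\gamma$. If $\bar m:=(1-\gamma)m\ge 8(d+\log(4/\beta))$, then the upper and lower bounds of Theorem 1.1 hold with $\Phi(\bar m)$ in place of $\Phi(m)$.*

The algorithms behind these theorems are not computationally efficient. Under pure DP, efficiency costs only logarithmic factors.

**Theorem 1.3.** *In the setting of Theorem 1.1, there is a polynomial-time $\varepsilon$-DP learner that uses $d+1$ public samples and*
$$n=\Big(\frac{d^2}{\alpha^2}+\frac{d^2}{\alpha\varepsilon}+\frac{dL}{\varepsilon}\Big)\cdot\mathrm{polylog}\Big(d,\frac1\alpha,\frac1\beta,\frac1\varepsilon,2+L\Big)$$
*private samples.*

Running time counts real arithmetic operations and eigendecompositions. We leave open whether the optimal zCDP bound can be approached in polynomial time.

### 1.2 Technical Overview

**Using the public data.** We turn Gaussian samples into a list of candidates, one of which is close to the sampled Gaussian. By working with Cholesky factors, we make the logarithm of the list size depend on the failure probability only through an additive $O(\log(1/\beta))$.

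**Handling shift.** This additive dependence lets us take the failure probability extremely small. If two distributions overlap by $e^{-L}$, their $k$-fold products overlap by at least $e^{-kL}$. So a list that fails with probability $e^{-kL}/2$ under one product still succeeds with probability $e^{-kL}/2$ under the other. Counting then shows that the Gaussians overlapping any fixed distribution have metric entropy $O(d^2\log(2+L)+dL)$.

**Using the private data.** We select from the list with the exponential mechanism and then repeatedly halve the error. For zCDP, we add a quadratic penalty to poor scores.

**Lower bounds.** Gaussians concentrated near hyperplanes give the term $dL$. A packing of a spectral norm ball gives the logarithmic term. Local arguments give the rest.

### 1.3 Related Work

Ben-David et al. [BBCKS23] connected public-private learning with list learning, and we adopt their viewpoint. They showed that at least $d$ public samples are necessary under pure DP. They also gave an agnostic learner for arbitrary public distributions with $\gamma\le1/3$. Setlur, Thaker, and Ullman [STU25] proved lower bounds under shift for identity-covariance mean estimation and for regression under approximate DP. Hopkins et al. [HKMN23] gave efficient, nearly optimal private Gaussian learners. Their pure DP learner attains the second row of the table, and Theorem 1.3 uses their learners as subroutines.

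Our selection step builds on private hypothesis selection [BKSW19] and on the Yatracos scores and locally small covers of [AAK21]. Square-root dependence on the log-size of a locally small family, under concentrated privacy, comes from the gap-max approach [BDRS18, BKSW19]. Our variant also puts $\ell$ under the square root.

Several other ingredients are known. Refinement over local covers goes back to Le Cam and Birgé, and the use of the triangular group for covariance estimation to James and Stein [JS61]. Running a list learner on all subsets of a contaminated sample appears in [AAL24]. Obtaining pure DP by mixing with a uniform output is folklore [HC22]. Our lower bounds use private Fano and Le Cam arguments [ASZ21] and the score attack [KMS22, CWZ23].

## 2 Preliminaries

### 2.1 Notation

Let $\mathcal G$ be the set of Gaussians on $\mathbb R^d$ with positive definite covariance, and let $N_0=\mathcal N(0,I)$. Distances between distributions are in total variation, which is invariant under invertible affine maps. A set is *$a$-separated* if its pairwise distances exceed $a$. A maximal $a$-separated subset of a set is an $a$-cover of it. We write $P\wedge Q$ for the largest measure below both $P$ and $Q$; its mass is $1-\mathrm{d_{TV}}(P,Q)$. The letter $C$ denotes universal constants.

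### 2.2 Useful Facts

**Fact 2.1** ([DMR18, AAL23]). *There is a universal $C_0\ge1$ such that the following holds. If $\frac12I\preceq\Sigma\preceq\frac32I$, $\Sigma'\succ0$, and $\Delta^2=\|\mu-\mu'\|^2+\|\Sigma-\Sigma'\|_F^2$, then*
$$C_0^{-1}\min\{1,\Delta\}\le \mathrm{d_{TV}}(\mathcal N(\mu,\Sigma),\mathcal N(\mu',\Sigma'))\le C_0\Delta .$$

Fix $a_0=1/(100C_0)$.

**Lemma 2.2.** *There is $\kappa=O(d^2)$ such that, for all $a\le a_0$ and $Q\in\mathcal G$, every $a$-separated set of Gaussians within $26a$ of $Q$ has size at most $e^\kappa$.*

*Proof.* We may take $Q=N_0$. By Fact 2.1, the parameters lie in a Euclidean ball of radius $26C_0a<1/2$ and are pairwise more than $a/C_0$ apart. Comparing volumes bounds their number by $(1+52C_0^2)^{d(d+3)/2}$. ∎

**Fact 2.3** (Bartlett decomposition [Mui82]). *Take $k\ge d+1$ samples from $N_0$. Let $b$ be their mean, and let $T$ be the lower triangular Cholesky factor of their sample covariance, normalized by $k-1$. The entries of $b$ and $T$ are independent, with*
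$$b\sim\mathcal N(0,I/k),\qquad T_{ij}\sim\mathcal N\big(0,\tfrac1{k-1}\big)\ \ (i>j),\qquad (k-1)T_{jj}^2\sim\chi^2_{k-j}.$$

Let $\mathcal A$ consist of the sets $\{x:q(x)>0\}$ with $q$ a polynomial of degree at most two. For a dataset $X$ of size $n$, define the *score*
$$s_X(Q)=\sup_{A\in\mathcal A}\big|\,\#\{i:X_i\in A\}-nQ(A)\big| .$$
Changing one record changes the score by at most $1$. The set on which one Gaussian density exceeds another belongs to $\mathcal A$. Hence, for $P,Q\in\mathcal G$,
$$|s_X(P)-s_X(Q)|\le n\,\mathrm{d_{TV}}(P,Q)\le s_X(P)+s_X(Q).\tag{2}$$
Since $\mathcal A$ has VC dimension $O(d^2)$, we have the following.

**Fact 2.4** ([DL01]). *If $X\sim D^n$, then $s_X(D)\le C\sqrt{n(d^2+\ell)}$ with probability at least $1-\beta/2$.*

**Fact 2.5** ([Ver18]). *If $\mathbb E e^{Y^2/\sigma^2}\le8$, then $\log\mathbb Ee^{\lambda(Y-\mathbb EY)}\le C\sigma^2\lambda^2$ for all real $\lambda$.*

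### 2.3 Privacy Preliminaries

Two datasets are neighbours if they differ in one record. An algorithm is $(\varepsilon,\delta)$-DP if its output laws on neighbours satisfy $P(S)\le e^\varepsilon P'(S)+\delta$ for all events $S$. It is $\varepsilon$-DP if this holds with $\delta=0$ [DMNS06]. It is $\rho$-zCDP if their Rényi divergences satisfy $\mathrm R_\lambda(P\|P')\le\rho\lambda$ for all $\lambda>1$ [BS16]. As in [BKS22], privacy must hold for every fixed public dataset.

Every $\varepsilon$-DP algorithm is $\frac{\varepsilon^2}2$-zCDP. On datasets differing in $K$ records, the KL divergence between output laws is at most $\varepsilon K$ under $\varepsilon$-DP, and at most $\rho K^2$ under $\rho$-zCDP [BS16]. Post-processing, and running private algorithms adaptively on fixed disjoint blocks of data, preserve the privacy parameters.

**Fact 2.6** ([HKMN23, Theorems 1.3 and 1.4]). *Let $n_0=\frac{d^2+\ell^2}{\alpha^2}+\frac{d^2+\ell}{\alpha\varepsilon}$. There are polynomial-time algorithms that output a Gaussian within $\alpha$ of $\mathcal N(\mu,\Sigma)$ with probability $1-\beta$, as follows.*

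1. *Under $(\varepsilon,\delta)$-DP, $\widetilde O(n_0+\log(1/\delta)/\varepsilon)$ samples suffice. The running time also depends on the logarithm of the condition number.*
2. *Under $\varepsilon$-DP, $\widetilde O(n_0)$ samples suffice if $\|\mu\|\le2$ and $\frac12I\preceq\Sigma\preceq2I$.*

## 3 Estimating Gaussians

We first develop the algorithm without shift, and then show how a shift enlarges its list of candidates.

### 3.1 Same Public and Private Distributions

#### 3.1.1 A Short List from Public Samples

Let $\mathbb T$ be the group of matrices
$$W=\begin{pmatrix}1&0\\ b&T\end{pmatrix},$$
where $b\in\mathbb R^d$ and $T$ is lower triangular with positive diagonal. We view $W$ as the map $x\mapsto b+Tx$ and put $G(W)=\mathcal N(b,TT^\top)$. Then $G:\mathbb T\to\mathcal G$ is a bijection, and $G(AW)$ is the image of $G(W)$ under $A$.

The group is an open subset of $I+V$, where $V$ is the space of lower triangular matrices with zero first row. Its dimension is $p=d(d+3)/2$. Computing row by row, the linear map $E\mapsto EW$ on $V$ has determinant
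$$J(W)=\prod_{j=1}^dT_{jj}^{\,d+1-j}.$$
For $\zeta\le1/2$, the *cell* of $U\in\mathbb T$ is $\{(I+E)U:E\in V,\ \|E\|_F\le\zeta\}$.

> **Algorithm 1: Public list.** The input is $k\ge d+1$ samples. The constants $\zeta$ and $C_1$ are fixed in the proof below.
>
> 1. Set $r=\big(2d+\sqrt{2\log(2/\beta)}\big)/\sqrt{k-1}$ and $J_0=(\beta/2)^2e^{-2C_1d^2}$.
> 2. Fix a maximal family $U_1,\dots,U_N$ with disjoint cells in $\mathcal W=\{W\in\mathbb T:\|W-I\|_F\le r,\ J(W)\ge J_0\}$.
> 3. Find $\widehat A\in\mathbb T$ such that $G(\widehat A)$ has the sample mean and covariance. If the latter is singular, take $\widehat A=I$.
> 4. Return $\{G(\widehat AU_i^{-1}):i\le N\}$.

**Lemma 3.1.** *Fix a constant $\eta>0$. For suitable $\zeta$ and $C_1$, Algorithm 1 has*
$$\log N=O\big(d^2\log(2+d^2/k)+\ell\big).$$
*Given samples from any $P\in\mathcal G$, its list contains a Gaussian within $\eta$ of $P$ with probability at least $1-\beta$.*

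*Proof.* We begin with the size. Let $v_p$ be the volume of the unit ball of $V$. The cell of $U\in\mathcal W$ has volume at least $J_0\zeta^pv_p$, and it lies within distance $r+\zeta(1+r)\le 2r+1$ of $I$. Thus
$$N\le\big((2r+1)/\zeta\big)^p/J_0 .$$
Since $r^2\le C\frac{d^2}k(1+\ell/d^2)$, we have $\log(2r+1)\le C+\log(2+d^2/k)+\ell/d^2$. The size bound follows.

For accuracy, write $P=G(A)$. By uniqueness of Cholesky factors, $\widehat A=AW$, where $W$ has the law in Fact 2.3. We claim that $W\in\mathcal W$ with probability at least $1-\beta$.

First,
$$\mathbb E(T_{jj}-1)^2\le\mathbb E(T_{jj}^2-1)^2=\frac{2(k-j)+(j-1)^2}{(k-1)^2}\le\frac{j+1}{k-1}.$$
Summing over all entries gives $\mathbb E\|W-I\|_F^2\le(d^2+2d)/(k-1)\le 4d^2/(k-1)$. Represent each $\chi$ variable as the norm of a Gaussian vector. Then $\|W-I\|_F$ is a $(k-1)^{-1/2}$-Lipschitz function of independent standard Gaussians. By Gaussian concentration, it exceeds $r$ with probability at most $\beta/2$.

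Second, fix $j$, and put $w=d+1-j$ and $\nu=k-j\ge w$. Stirling's formula gives
$$\mathbb E(\chi^2_\nu/\nu)^{-\nu/4}=(\nu/2)^{\nu/4}\,\frac{\Gamma(\nu/4)}{\Gamma(\nu/2)}\le C^\nu .$$
By Jensen's inequality, $\mathbb E(\chi_\nu^2/\nu)^{-w/4}\le C^w$. Also $(k-1)/\nu\le1+d/w$, so $\mathbb ET_{jj}^{-w/2}\le C^we^{d/4}$. By independence, $\mathbb EJ(W)^{-1/2}\le e^{C_1d^2}$ for a universal $C_1$. Markov's inequality gives $\Pr[J(W)<J_0]\le\beta/2$, which proves the claim.

If $W\in\mathcal W$, maximality gives $(I+E)W=(I+E')U_i$ for some $i$ and some $\|E\|_F,\|E'\|_F\le\zeta$. Therefore
$$\|WU_i^{-1}-I\|_F=\|(I+E)^{-1}(E'-E)\|_F\le4\zeta .$$
By affine invariance and Fact 2.1,
$$\mathrm{d_{TV}}(G(\widehat AU_i^{-1}),P)=\mathrm{d_{TV}}(G(WU_i^{-1}),N_0)\le C\zeta .$$
Choose $\zeta\le\eta/C$. ∎

#### 3.1.2 From a List to a Private Estimate

> **Algorithm 2: Private selection.** The input is $n$ private samples $X$ and a finite $a$-separated set $H\subset\mathcal G$, where $a\le a_0$. Set $t=3an$.
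>
> *Pure DP.* Output $h\in H$ with probability proportional to $e^{-\varepsilon s_X(h)/2}$.
>
> *zCDP.* Let $\varepsilon_0$ be a small constant multiple of $\varepsilon$. Put $\bar s(h)=\min\{s_X(h),4t\}$ and $s^*=\min_{h\in H}s_X(h)$. Define
> $$v_X(h)=\varepsilon_0\bar s(h),\qquad u_X(h)=\varepsilon_0(\bar s(h)-3t)_+,$$
> $$v_X(\bot)=2\varepsilon_0t,\qquad u_X(\bot)=\varepsilon_0(2t-s^*)_+ .$$
> Sample from $H\cup\{\bot\}$ with probability proportional to $e^{-v_X-u_X^2}$. Output the result, replacing $\bot$ by $N_0$.

**Lemma 3.2.** *Suppose that $n\ge C(d^2+\ell)/a^2$, and that*
$$n\ge C\,\frac{\log|H|+\ell}{a\varepsilon}\quad\text{(pure DP)},\qquad n\ge C\,\frac{d^2+\sqrt{\log|H|+\ell}}{a\varepsilon}\quad\text{(zCDP)}.$$
*Then Algorithm 2 is $\varepsilon$-DP or $\frac{\varepsilon^2}2$-zCDP, respectively. If $X\sim D^n$ and $D\in\mathcal G$ is within $2a$ of $H$, the output is within $13a$ of $D$ with probability at least $1-\beta$.*

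*Proof.* By Fact 2.4 and (2), with probability $1-\beta/2$ we have $s_X(D)\le an$ and $s^*\le t$. On this event, every $h$ with $s_X(h)<4t$ is within $13a$ of $D$.

The pure DP version is the exponential mechanism [MT07], so it is private. If $s^*\le t$, it picks a score of at least $4t$ with probability at most $|H|e^{-3\varepsilon t/2}\le\beta/2$.

For zCDP, the sample bound ensures that
$$\varepsilon_0t\ge\kappa\qquad\text{and}\qquad(\varepsilon_0t)^2\ge2\log(4|H|/\beta).$$
On every dataset, the total weight is at least $e^{-2\varepsilon_0t}$. Indeed, a minimizer of the score has this much weight if $s^*\le2t$, and $\bot$ has it otherwise. Consequently, if $s^*\le t$, then $\bot$ and each $h$ with $s_X(h)\ge4t$ have probability at most $e^{-\varepsilon_0^2t^2}$. These probabilities sum to at most $\beta/2$, which proves accuracy.

For privacy, let $X$ be arbitrary, and take expectations under the sampling law $P_X$. We claim that $\mathbb Ee^{u_X^2/2}\le4$, because each of the following four groups contributes at most $1$.

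- The hypotheses with score at most $3t$ have $u_X=0$.
- The outcome $\bot$ contributes at most $e^{-u_X(\bot)^2/2}$.
- The hypotheses with scores in $(3t,4t)$ are within $24a$ of each other, by (2). By Lemma 2.2 there are at most $e^\kappa$ of them, and each contributes at most $e^{-\varepsilon_0t}$.
- Each remaining hypothesis contributes at most $e^{-\varepsilon_0^2t^2/2}\le1/|H|$.

For a neighbour $X'$, let $Y=(v_X+u_X^2)-(v_{X'}+u_{X'}^2)$. Both $u$ and $v$ have sensitivity $\varepsilon_0\le 1$, so $|Y|\le2\varepsilon_0(1+u_X)$. Hence $\mathbb Ee^{Y^2/(16\varepsilon_0^2)}\le4\sqrt e<8$. Fact 2.5 gives
$$\psi(\lambda):=\log\mathbb Ee^{\lambda(Y-\mathbb EY)}\le C\varepsilon_0^2\lambda^2 .$$
Since $P_{X'}=P_Xe^Y/\mathbb Ee^Y$, for every $\lambda>1$ we get
$$\mathrm R_\lambda(P_X\|P_{X'})=\frac{\psi(1-\lambda)}{\lambda-1}+\psi(1)\le C\varepsilon_0^2\lambda\le\frac{\varepsilon^2}2\lambda .\qquad∎$$

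**Proposition 3.3.** *Given a list $H\subset\mathcal G$ with $\log|H|\le B$, there are $\varepsilon$-DP and $\frac{\varepsilon^2}2$-zCDP algorithms using, respectively,*
$$O\Big(\frac{d^2+\ell}{\alpha^2}+\frac{d^2+\ell}{\alpha\varepsilon}+\frac B\varepsilon\Big)\qquad\text{and}\qquad O\Big(\frac{d^2+\ell}{\alpha^2}+\frac{d^2+\sqrt\ell}{\alpha\varepsilon}+\frac{\sqrt B}\varepsilon\Big)$$
*samples. They learn any $D\in\mathcal G$ within $a_0$ of $H$ to error $\alpha$, with probability at least $1-\beta$.*

*Proof.* Let $a_j=2^{-j}a_0$, and let $j_*\ge0$ be minimal with $13a_{j_*}\le\alpha$. For $j=0,\dots,j_*$, run Algorithm 2 on a fresh block of data, with $a=a_j$ and failure probability $\beta2^{j-j_*-1}$. Round $0$ uses a maximal $a_0$-separated subset of $H$. Round $j\ge1$ uses a maximal $a_j$-separated subset of the Gaussians within $26a_j$ of the previous output. This set has size at most $e^\kappa$.

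Since $13a_{j-1}=26a_j$, accuracy follows from Lemma 3.2 by induction and a union bound. Privacy holds because the blocks are disjoint.

In round $j_*-i$, we have $a=\Theta(2^i\alpha)$, and $\ell$ is replaced by $\ell+O(i+1)$. The sample sizes therefore sum to the stated bounds. The quantity $B$ enters only in round $0$, where $a$ is a constant. ∎

Together with Lemma 3.1, this proves the upper bounds for $\gamma=0$.

### 3.2 Different Public and Private Distributions

#### 3.2.1 Technical Lemmata

The first lemma is responsible for the improved dependence on the shift.

**Lemma 3.4.** *For every distribution $Q$ and every $L\ge0$, the set $\{P\in\mathcal G:\mathrm{d_{TV}}(P,Q)\le1-e^{-L}\}$ has an $a_0$-cover of log-size $O(d^2\log(2+L)+dL)$.*

*Proof.* It suffices to bound the size of any finite $a_0$-separated subset $\mathcal P$. Apply Lemma 3.1 with
$$\eta=a_0/2,\qquad k=d+\lceil d^2/(1+L)\rceil,\qquad \beta=e^{-kL}/2 .$$
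For $P\in\mathcal P$, let $F_P$ be the set of inputs whose list has an element within $\eta$ of $P$. The measure $(P\wedge Q)^{\otimes k}$ has mass at least $e^{-kL}$, and it lies below both $P^k$ and $Q^k$. Thus
$$Q^k(F_P)\ge e^{-kL}-P^k(F_P^c)\ge e^{-kL}/2 .$$

A list element is within $\eta$ of at most one member of $\mathcal P$. So each input belongs to at most $N$ of the sets $F_P$. Integrating against $Q^k$ gives $|\mathcal P|\le2e^{kL}N$. The lemma follows from $d^2/k\le1+L$ and $kL\le d^2+2dL$. ∎

The second lemma lets us replace $\widetilde D$ by a rough estimate, even when the estimation error is much larger than the overlap.

**Lemma 3.5.** *Let $D,\widetilde D,Q\in\mathcal G$. If $\mathrm{d_{TV}}(D,\widetilde D)\le1-e^{-L}$ and $\mathrm{d_{TV}}(\widetilde D,Q)\le a_0$, then $\mathrm{d_{TV}}(D,Q)\le1-e^{-2L-3}$.*

*Proof.* Take $Q=N_0$ and $\widetilde D=\mathcal N(\mu,I+E)$. Fact 2.1 gives $\|\mu\|^2+\|E\|_F^2\le1/4$. A Gaussian integral then yields
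$$\mathbb E_Q\big(\mathrm d\widetilde D/\mathrm dQ\big)^2=\det(I-E^2)^{-1/2}e^{\mu^\top(I-E)^{-1}\mu}\le e^{\|E\|_F^2+2\|\mu\|^2}\le2 .$$
Let $\omega=1-\mathrm{d_{TV}}(D,Q)$, and choose a set $A$ with $D(A^c)+Q(A)=\omega$. By Cauchy–Schwarz,
$$e^{-L}\le D(A^c)+\widetilde D(A)\le\omega+\sqrt{2\omega}\le3\sqrt\omega .\qquad∎$$

#### 3.2.2 Gaussian Public Data

*Proof of the upper bounds in Theorem 1.1.* Run Algorithm 1 on all $m$ public samples, with $\eta=a_0$ and failure probability $\beta/2$. Replace each listed $Q$ by the cover from Lemma 3.4 with parameter $2L+3$. The resulting list has log-size $B=O(\Phi(m)+\ell)$. By Lemma 3.5, it has an element within $a_0$ of $D$ with probability at least $1-\beta/2$.

Now apply Proposition 3.3 with failure probability $\beta/2$. For the zCDP bound, note that every $x\ge d$ satisfies $\Phi(x)\le d^2\log(2+d)+2dL$. Hence $\sqrt B=O(d^2+\sqrt{dL}+\sqrt\ell)$. ∎

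#### 3.2.3 Arbitrary Public Data

*Proof of the upper bounds in Theorem 1.2.* Put $\ell'=\log(4/\beta)$, and set
$$k=\min\big\{\lfloor\bar m/2\rfloor,\ d+\lceil d^2/(1+L)\rceil\big\},\qquad m'=\min\big\{m,\ \lceil e^L(2k+8\ell')\rceil\big\}.$$
Then $k\ge d+1$ and $e^{-L}m'\ge\max\{2k,8\ell'\}$. Run Algorithm 1 on every $k$-subset of the first $m'$ public samples, with $\eta=a_0$ and failure probability $\beta e^{-kL}/4$. Let $H$ be the union of the lists.

Let $\nu$ be $D\wedge\widetilde D$ normalized to a probability measure. Then $\nu\le e^LD$, and $\widetilde D$ is a mixture in which $\nu$ has weight $e^{-L}$. By a Chernoff bound, at least $k$ of the $m'$ samples come from $\nu$, except with probability $\beta/4$. Given the mixture labels, the first $k$ such samples have law $\nu^k\le e^{kL}D^k$. Their list therefore fails to approximate $D$ with probability at most $\beta/4$.

It remains to bound $|H|$. We have
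$$\log\binom{m'}k\le k\log\big(e^{1+L}(3+8\ell'/k)\big)=O\big(k(1+L)+\ell\big).$$
Moreover, $k(1+L)=O(d^2+dL)$ and $d^2/k\le\max\{3d^2/\bar m,\,1+L\}$. Lemma 3.1 now gives $\log|H|=O(\Phi(\bar m)+\ell)$. We finish with Proposition 3.3, as before. ∎

### 3.3 A Computationally Efficient Algorithm

For Theorem 1.3, we replace the cover by an explicit code. Let $\mathcal G_\Lambda$ consist of the Gaussians $\mathcal N(\mu,\Sigma)$ with $\|\mu\|\le e^\Lambda$ and $\sum_i|t_i|\le\Lambda$, where $e^{2t_1},\dots,e^{2t_d}$ are the eigenvalues of $\Sigma$.

**Lemma 3.6.** *For some $b=O(d\Lambda+d^2\log(2d))$, there are maps $\mathrm{Enc}:\mathcal G_\Lambda\to\{0,1\}^b$ and $\mathrm{Dec}:\{0,1\}^b\to\mathcal G$, computable in time $\mathrm{poly}(b)$, such that $\mathrm{Dec}(\mathrm{Enc}(P))$ is within $a_0$ of $P$.*

*Proof.* Order orthonormal eigenvectors $v_i$ of $\Sigma$ so that $|t_1|\ge\dots\ge|t_d|$. Then $\Sigma^{1/2}=A_1\cdots A_d$, where
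$$A_i=I+(e^{t_i}-1)v_iv_i^\top=I\pm u_iu_i^\top,\qquad\|u_i\|\le e^{|t_i|/2}.$$
Fix a small constant $\zeta$. Round each coordinate of $u_i$ to $q_i=O(|t_i|+\log(2d))$ binary digits on each side of the point. This gives $A_i'$ with $\|A_i'-A_i\|_F\le\zeta e^{-2|t_i|}/d$. Similarly, round $\mu$ to $\mu'$ with $\|\mu'-\mu\|\le\zeta e^{-\Lambda}$.

The encoding lists the $q_i$ in unary, followed by the signs and digits, and is padded to length $b$. The decoder returns $\mathcal N(\mu',A'A'^\top)$, where $A'=A_1'\cdots A_d'$. It returns $N_0$ if the string is malformed or $A'$ is singular.

Let $R_i=A_i\cdots A_d$ and $R_{d+1}=I$. Telescoping gives
$$\Sigma^{-1/2}A'=\prod_{i=1}^dR_i^{-1}A_i'R_{i+1}=\prod_{i=1}^d(I+F_i),\qquad F_i=R_i^{-1}(A_i'-A_i)R_{i+1}.$$
By orthogonality and our ordering, $\|R_i^{-1}\|_2$ and $\|R_{i+1}\|_2$ are at most $e^{|t_i|}$. So $\|F_i\|_F\le\zeta/d$, and $\|\Sigma^{-1/2}A'-I\|_F\le e^\zeta-1$. Also $\|\Sigma^{-1/2}(\mu'-\mu)\|\le\zeta$. Fact 2.1 completes the proof. ∎

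*Proof of Theorem 1.3.* We use the public data preconditioning lemma of [BKS22]. From $d+1$ samples of $\widetilde D$, it efficiently computes affine coordinates in which, with probability $1-\beta$,
$$I\preceq\widetilde\Sigma\preceq KI,\qquad\|\widetilde\mu\|\le K,\qquad K=(d/\beta)^{O(1)} .$$
Work in these coordinates, and write $D=\mathcal N(\mu,\Sigma)$. Let $e^{2\tau_i}$ be the eigenvalues of $\widetilde\Sigma^{-1/2}\Sigma\widetilde\Sigma^{-1/2}$. The Hellinger affinity of $D$ and $\widetilde D$ is at least $1-\gamma$. Its closed form gives
$$\tfrac14(\mu-\widetilde\mu)^\top(\Sigma+\widetilde\Sigma)^{-1}(\mu-\widetilde\mu)+\tfrac12\sum_i\log\cosh\tau_i\le L .$$
Thus $\sum_i|\tau_i|\le2L+d$ and $\|\mu-\widetilde\mu\|^2\le4L\|\Sigma+\widetilde\Sigma\|_2$.

By the Courant–Fischer theorem, the ordered eigenvalues of $\Sigma$ are within a factor $K$ of the ordered $e^{2\tau_i}$. By Fact 2.1, a Gaussian within $a_0$ of $D$ has covariance between $\Sigma/2$ and $2\Sigma$, and mean within $\|\Sigma\|_2^{1/2}$ of $\mu$. So every such Gaussian lies in $\mathcal G_\Lambda$, for a known $\Lambda=O(L+d\log(d/\beta))$.

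Take $b$ from Lemma 3.6, put $\delta=\varepsilon\beta2^{-b-1}$, and split the private data into two blocks.

1. On the first block, run the $(\varepsilon/2,\delta)$-DP learner of Fact 2.6 with error $a_0$. Encode its output, using the zero string if it lies outside $\mathcal G_\Lambda$.
2. With probability $\beta$, replace the string by a uniformly random one.
3. Decode the string, and change coordinates so that the decoded Gaussian is $N_0$. Run the pure DP learner of Fact 2.6 on the second block with error $\alpha$. Return its answer in the original coordinates.

Let $P,P'$ be the laws of the string after Step 2 on neighbouring inputs. Every string $y$ has $P'(y)\ge\beta2^{-b}$, so
$$P(y)\le e^{\varepsilon/2}P'(y)+\delta\le(e^{\varepsilon/2}+\varepsilon/2)P'(y)\le e^\varepsilon P'(y).$$
The whole algorithm is therefore $\varepsilon$-DP.

Except with probability $3\beta$, the decoded Gaussian is within $2a_0$ of $D$. Fact 2.1 then verifies the range assumption needed in Step 3. The total failure probability is at most $4\beta$, and we rescale $\beta$. The sample bound follows from $\log(1/\delta)=O(dL+d^2\log(d/\beta)+\log(1/\varepsilon))$. ∎

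## 4 Lower Bounds

Assume (1), with $c$ small enough. Fix a learner that is $\frac{\varepsilon^2}2$-zCDP, which includes the $\varepsilon$-DP case. An *instance* is an admissible pair $(\widetilde P,P)$ of public and private distributions. Every instance for Theorem 1.1 is also one for Theorem 1.2.

### 4.1 Technical Lemmata

**Lemma 4.1.** *Consider instances $(\widetilde P,P)$ and $(\widetilde Q,Q)$ with $\mathrm{d_{TV}}(P,Q)\le\tau$. The KL divergence between the learner's output laws is at most $m\,\mathrm{KL}(\widetilde P\|\widetilde Q)+M$. Here $M$ can be taken to be $n\,\mathrm{KL}(P\|Q)$ or $\frac{\varepsilon^2}2(n^2\tau^2+n\tau)$. Under pure DP, it can also be taken to be $\varepsilon n\tau$.*

*Proof.* Reveal the public data along with the output, and use the chain rule. The first choice of $M$ follows from data processing. For the others, couple the private datasets so that they differ in $K\sim\mathrm{Bin}(n,\mathrm{d_{TV}}(P,Q))$ records. Joint convexity of KL and group privacy give the bounds $\frac{\varepsilon^2}2\mathbb EK^2$ and $\varepsilon\,\mathbb EK$. ∎

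**Lemma 4.2.** *Suppose that $N$ instances have $2\alpha$-separated private distributions, and that $m\,\mathrm{KL}(\widetilde P\|\widetilde Q)\le I_0$ for every pair. Then*
$$\tfrac12\log N-1\le I_0+\varepsilon^2n^2 .$$
*Under pure DP, $\varepsilon^2n^2$ can be replaced by $\varepsilon n$.*

*Proof.* The learner identifies a uniformly chosen instance with probability at least $1/2$. By Fano's inequality, the mutual information between instance and output is at least $\frac12\log N-1$. It is at most the largest pairwise KL divergence between output laws, which we bound by Lemma 4.1 with $\tau=1$. ∎

### 4.2 The Cost of Accuracy and Confidence

In this subsection, all private distributions are within $O(\alpha)$ of $N_0$. If $\gamma\ge\alpha/c$, we let the public distribution be $N_0$ and regard its samples as internal randomness. Otherwise, (1) gives $m\le c^2d^2/\alpha^2$, and we let the public distribution equal the private one. In both cases, the learner has $m_0\le c^2d^2/\alpha^2$ public samples from the private distribution and no other information about it.

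**Proposition 4.3.** $n=\Omega\big(d^2/\alpha^2+d^2/(\alpha\varepsilon)\big)$.

*Proof.* Identify the symmetric matrices isometrically with $\mathbb R^p$, where now $p=d(d+1)/2$. Put $r=30C_0\alpha\le1/2$ and $h=r/\sqrt p$. For $\theta\in[-h,h]^p$, let $P_\theta=\mathcal N(0,I+\theta)$.

Round the learner's output to the nearest member $P_{\widehat\theta}$ of a finite $\alpha$-cover of this family. On success, $\mathrm{d_{TV}}(P_{\widehat\theta},P_\theta)\le3\alpha$, so $\|\widehat\theta-\theta\|\le r/10$. Hence, for every $\theta$,
$$\mathbb E\|\widehat\theta-\theta\|^2\le r^2/100+4\beta r^2\le R^2,\qquad R:=r/(2\pi).$$

Let $S_\theta(x)$ be the gradient in $\theta$ of the log-density of $P_\theta$. Under $P_\theta$ it has mean zero, and
$$\mathbb E\langle v,S_\theta\rangle^2=\tfrac12\|(I+\theta)^{-1/2}v(I+\theta)^{-1/2}\|_F^2\le2\|v\|^2 .\tag{3}$$
Draw $\theta$ from the density $w(\theta)=\prod_jh^{-1}\cos^2(\pi\theta_j/2h)$. This density vanishes on the boundary of the cube, and $\mathbb E\|\nabla\log w\|^2=\pi^2p^2/r^2$. Integration by parts in $\theta$ gives
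$$p=\mathbb E\Big\langle\widehat\theta-\theta,\ \nabla\log w(\theta)+\sum_{j\le m_0}S_\theta(\widetilde X_j)+\sum_{i\le n}S_\theta(X_i)\Big\rangle .$$
By Cauchy–Schwarz, the first term contributes at most $p/2$. The second contributes at most $R\sqrt{2pm_0}$, which is at most $p/4$ for small $c$. Therefore
$$\sum_{i\le n}\mathbb E\langle\widehat\theta-\theta,S_\theta(X_i)\rangle\ge p/4.\tag{4}$$
The left side is at most $R\sqrt{2pn}$, so $n=\Omega(d^2/\alpha^2)$.

Next, fix $i$, and let $\widehat\theta'$ be the estimate obtained after resampling $X_i$. Put $g(y)=\langle y-\theta,S_\theta(X_i)\rangle$. Given $\theta$, the estimate $\widehat\theta'$ is independent of $X_i$. Thus $\mathbb Eg(\widehat\theta')=0$, and (3) gives $\mathbb Eg(\widehat\theta')^2\le2R^2$.

Condition on $\theta$ and all the data. Privacy at Rényi order $2$ bounds the $\chi^2$ divergence between the laws of $\widehat\theta$ and $\widehat\theta'$ by $e^{\varepsilon^2}-1\le2\varepsilon^2$. Applying Cauchy–Schwarz and then averaging gives $\mathbb Eg(\widehat\theta)\le2\varepsilon R$. By (4), $n\ge p/(8\varepsilon R)$. ∎

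**Proposition 4.4.** *We have $n=\Omega\big(\ell/\alpha^2+\sqrt\ell/(\alpha\varepsilon)\big)$. Under pure DP, we also have $n=\Omega(\ell/(\alpha\varepsilon))$.*

*Proof.* By (1) we have $\ell\ge4$, and by Proposition 4.3 we may assume $\ell\ge d^2$. Let $\tau=3C_0\alpha$, and consider $N_0$ and $\mathcal N(\tau e_1,I)$. Their distance lies in $[3\alpha,\tau]$, and their KL divergence is $\tau^2/2$.

The learner distinguishes them with error probability at most $\beta$. So its output laws have KL divergence at least $(1-\beta)\ell-\log2\ge\ell/2$. The public samples contribute at most $m_0\tau^2/2\le\ell/4$. Hence every valid choice of $M$ in Lemma 4.1 is at least $\ell/4$.

The first choice gives $n\ge\ell/(2\tau^2)$. The second gives $(n\tau)^2+n\tau\ge\ell/(2\varepsilon^2)\ge2$, so $n\tau\ge\sqrt\ell/(2\varepsilon)$. Under pure DP, the third gives $n\tau\ge\ell/(4\varepsilon)$. ∎

### 4.3 The Cost of Shifted or Scarce Public Data

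Proposition 4.3 shows that $\varepsilon n=\Omega(d^2)$. We may therefore discard additive $O(d^2)$ losses in lower bounds on $\varepsilon n$.

**Proposition 4.5.** *We have $\varepsilon n=\Omega(\sqrt{dL})$. Under pure DP, $\varepsilon n=\Omega(dL)$.*

*Proof.* We may assume $L\ge2$. Put $\sigma=e^{1-L}$. For $u=(a,b)$ in the unit ball of $\mathbb R^{d-1}\times\mathbb R$, let $P_u$ be the law of
$$x=(Y,\ \langle a,Y\rangle+b+\sigma Z),\qquad (Y,Z)\sim N_0 .$$
At this point, $\mathrm dN_0/\mathrm dP_u=\sigma e^{(Z^2-x_d^2)/2}$. Also $\mathbb Ex_d^2=\|u\|^2+\sigma^2\le2$. By Jensen's inequality,
$$1-\mathrm{d_{TV}}(P_u,N_0)=\mathbb E_{P_u}\min\Big\{1,\frac{\mathrm dN_0}{\mathrm dP_u}\Big\}\ge\sigma\,\mathbb Ee^{-x_d^2/2}\ge e^{-L}.$$
So each $(N_0,P_u)$ is an instance.

Suppose $u'=(a',b')$ satisfies $\|u-u'\|\ge\sigma$. The statistic $(x_d-\langle a,x_{<d}\rangle-b)/\sigma$ is standard normal under $P_u$. Under $P_{u'}$, it has mean $(b'-b)/\sigma$ and variance $1+\|a-a'\|^2/\sigma^2$. Its mean or its variance thus changes by at least $1/2$. Fact 2.1 gives $\mathrm{d_{TV}}(P_u,P_{u'})\ge1/(2C_0)>2\alpha$.

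The unit ball contains at least $\sigma^{-d}\ge e^{dL/2}$ points at pairwise distance at least $\sigma$. Apply Lemma 4.2 with $I_0=0$. ∎

**Proposition 4.6.** *Under pure DP, $\varepsilon n=\Omega\big(d^2\log(2+d^2/m+L)\big)$. In the setting of Theorem 1.2, this holds with $\bar m$ in place of $m$.*

*Proof.* For $1\le s\le d$, let $\mathcal B_s$ be the set of symmetric matrices $E$ with $\|E\|_2\le\frac12\sqrt{s/d}$. Each has $\|E\|_F^2\le s/4$. We first pack this set.

Let $p=d(d+1)/2$. A standard Gaussian vector in the space of symmetric matrices has spectral norm at most $C\sqrt d$ with probability at least $1/2$ [Ver18]. After scaling by $\sigma=\sqrt s/(2Cd)$, it lies in $\mathcal B_s$ with probability at least $1/2$. Its density is at most $(2\pi\sigma^2)^{-p/2}$, and a Frobenius unit ball has volume at most $(2\pi e/p)^{p/2}$. So each such ball has probability at most $(8eC^2/s)^{p/2}$. A maximal $1$-separated subset of $\mathcal B_s$ in Frobenius norm therefore has size $N$ with
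$$\log N\ge\tfrac14d^2\log s-O(d^2).$$

The corresponding Gaussians $P_E=\mathcal N(0,I+E)$ are $2\alpha$-separated, by Fact 2.1. Moreover,
$$\mathrm{KL}(P_E\|P_{E'})\le\|E-E'\|_F^2\qquad(E,E'\in\mathcal B_s).$$
Indeed, this KL divergence is the Bregman divergence of $-\frac12\log\det$, whose Hessian is at most $2$ on $\{\Sigma\succeq I/2\}$. We use the packing in three ways.

*Few public samples.* If $m\le d^2$, take $s=d^2/m$ and the instances $(P_E,P_E)$. Lemma 4.2 applies with $I_0=ms=d^2$. It gives $\varepsilon n=\Omega(d^2\log(d^2/m))$.

*Contaminated public samples.* For Theorem 1.2, if $\bar m\le d^2$, take $s=d^2/\bar m$ and the public distributions $(1-\gamma)P_E+\gamma N_0$. By convexity of KL, we can take $I_0=m(1-\gamma)s=d^2$. This gives $\varepsilon n=\Omega(d^2\log(d^2/\bar m))$.

*Shifted public samples.* If $L\ge2$, take $s=\min\{L,d\}$. The Bretagnolle–Huber inequality gives
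$$1-\mathrm{d_{TV}}(P_E,N_0)\ge\tfrac12e^{-\mathrm{KL}(P_E\|N_0)}\ge\tfrac12e^{-L/4}\ge e^{-L}.$$
So each $(N_0,P_E)$ is an instance, and Lemma 4.2 gives $\varepsilon n=\Omega(d^2\log s)$. Since $d^2\log L\le d^2\log s+dL$, Proposition 4.5 upgrades this to $\varepsilon n=\Omega(d^2\log L)$.

Combining these bounds with $\varepsilon n=\Omega(d^2)$ proves the proposition. ∎

Propositions 4.3–4.6 match every term of the upper bounds. This completes the proofs of Theorems 1.1 and 1.2.
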